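\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{algorithm}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exponential Lower Bounds for Flip-Flop Spectrum-Revealing QR Factorization with a Single Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the polynomial error guarantee claimed for Flip-Flop Spectrum-Revealing QR (Flip-Flop SRQR) fails for the algorithm as specified, and that no polynomial amount of oversampling restores it. The algorithm selects $l$ columns with the help of one Gaussian sketch with $s$ rows. For target rank $l$, we construct a matrix of order $2l+2$ on which, with probability $0.99$, the residual and the $l$th singular value are both off by a factor $\Omega(2^{l/2}s^{-1/4})$, provided this factor exceeds the swap tolerance. A second construction concerns the underlying randomized QR with column pivoting. A matrix fixed in advance makes the pivots steer a residual column toward the null space of the sketch. For polylogarithmic $s$, the next pivot and the SRQR residual before the flip then miss their optimal values by a factor $\exp(l^{1-o(1)})$, with probability at least $1-1/l$. With block size $b$, pivots within a constant factor of the greedy ones require $s=\Omega(\sqrt{l/b})$, whereas logarithmic oversampling had been claimed to suffice. We also show that a new sketch of logarithmic size in every swap test recovers the guarantee. All results are in exact arithmetic, and the examples are strongly graded.
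\end{abstract}

\section{Introduction}
Let $A\in\mathbb{R}^{m\times n}$ have singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. By the Eckart--Young--Mirsky theorem, the least $2$-norm error of a rank-$k$ approximation to $A$ is $\sigma_{k+1}(A)$. A cheap substitute for the truncated SVD is considered reliable if it reproduces this error, and the leading $k$ singular values, to within a polynomial in the dimensions.

QR with column pivoting (QRCP) is not reliable in this sense, as the Kahan matrix shows \cite{Kahan}. Gu and Eisenstat \cite{GE} made it reliable through extra column swaps, and Damle, Glas, Townsend and Yu \cite{DGTY} characterized the pivots that such a guarantee requires. Randomized QRCP (RQRCP), due to Duersch and Gu \cite{DG} and Martinsson et al.\ \cite{MQHG}, gains speed by choosing pivots from a small sketch $\Omega A$, which is updated after each block of pivots and never redrawn. See \cite{BQRRP} for a recent high-performance development. Xiao, Gu and Langou \cite{XGL} state that logarithmic oversampling keeps all pivots of RQRCP within a constant factor of the greedy ones with high probability. They add a swap loop to obtain the spectrum-revealing QR factorization (SRQR). Feng, Xiao and Gu \cite{FXG} follow SRQR by an LQ step, as in Stewart's QLP decomposition \cite{Stewart}, and deduce polynomial error bounds for the resulting Flip-Flop SRQR.

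In this paper, we ask how small the sketch can be made without losing these bounds. They depend on the assertion that the sketch finds a nearly largest column of the trailing matrix, which is never formed. This assertion fails for two separate reasons. Below, $l\ge k$ is the number of pivots, $b$ is the block size, and $s$ is the number of rows of $\Omega$.

First, the swap loop keeps the absolute errors of its norm estimates while the norms themselves collapse. For fixed $l-k$, swap tolerance and confidence level, this can make Flip-Flop SRQR lose a factor of order $2^{l/(l-k+2)}s^{-1/4}$ (Theorem \ref{Thm:swap}). When $l=k$, a polynomial guarantee therefore needs $s\ge 4^l/\mathrm{poly}(l)$.

Second, the pivots depend on $\Omega$, and hence so do the residual columns. Before any swap is made, a large column can be hidden from the sketch by a factor $l^{-4}\exp\big(cl/(bs^2(s+\log l))\big)$ (Theorem \ref{Thm:blind}), and constant pivot quality needs $s=\Omega(\sqrt{l/b})$ (Theorem \ref{Thm:sqrt}). These two results concern the QR factorization before the flip. They contradict the reliability claim for RQRCP itself, and they are unaffected by how the swap loop maintains its estimates.

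The first failure is related to the breakdown of norm downdating found by Drma\v{c} and Bujanovi\'c \cite{DB}, with sampling error in place of rounding error. The second is related to adaptive attacks on linear sketches. Hardt and Woodruff \cite{HW} defeat norm-estimating sketches with polynomially many adaptive queries, and Ahmadian, Cohen and Stemmer \cite{ACS} give an attack of essentially quadratic size. In those works an adversary sees the answers and computes new inputs. Here there is only one input, fixed before $\Omega$ is drawn, and the pivoting rule has to carry out the attack. Methods whose sketch embeds the whole column space, such as that of Grigori and Xue \cite{GX}, are not affected by our examples.

The paper proceeds as follows. Section \ref{Sec:Prelim} recalls the algorithms and their stated guarantees. Section \ref{Sec:Lower} proves the lower bounds. Section \ref{Sec:Upper} gives an upper bound for a single sketch, and a repair together with its cost.

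\section{Preliminaries and Background}\label{Sec:Prelim}
We work in exact arithmetic. Unmarked norms are $2$-norms, and $\|X\|_{1,2}$ is the largest column norm of $X$.

\subsection{Randomized QRCP}
Let $b\ge1$ be the block size, $p\ge0$ the oversampling size, and $s=b+p$. RQRCP draws one matrix $\Omega\in\mathbb{R}^{s\times m}$ of independent standard Gaussians. Let $P$ be the orthogonal projector onto the pivot columns of the completed blocks. The next $b$ pivots are found by QRCP on
\begin{equation}\label{Eqn:sketch}
\Omega(I-P)A.
\end{equation}
Indeed, the update of \cite{DG,MQHG,XGL} replaces $\Omega A_2$ by $\Omega A_2-\Omega A_1R_{11}^{-1}R_{12}$, where $A_1$ holds the pivot columns and $A_2$ the others. It may also apply an orthogonal factor on the left, which changes no pivot. The truncated version TRQRCP selects the same pivots. After $l$ steps,
\[
A\Pi=Q\begin{pmatrix}R_{11}&R_{12}\\&R_{22}\end{pmatrix},\qquad R_{11}\in\mathbb{R}^{l\times l}.
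\]
We call the first $l$ columns of $A\Pi$ \emph{leading}. The \emph{residual} of a column is its component orthogonal to them.

\subsection{Spectrum-revealing QR Factorization}
After one more QR step, let $\widetilde R$ be the leading triangular block of order $l+1$ and let $\alpha$ be its last diagonal entry. Set
\[
g_1\stackrel{def}{=}\frac{\|R_{22}\|_{1,2}}{|\alpha|},\qquad g_2\stackrel{def}{=}|\alpha|\,\|\widetilde R^{-T}\|_{1,2}.
\]
Algorithm \ref{Alg:SRQR} restates \cite[Algorithm 4]{FXG}. It tests $g_2$ and relies on the sketch for $g_1$.

\begin{algorithm}[ht]
\caption{SRQR with tolerance $g>1$ and test size $d\ge1$}\label{Alg:SRQR}
\begin{enumerate}
\item Perform $l$ steps of RQRCP or TRQRCP. For $i>l$, let $r_i$ be the squared norm of column $i$ of the updated sketch, divided by $s$.
\item Bring a trailing column with largest $r_i$ to position $l+1$, and perform one QR step. Subtract $R_{l+1,i}^2$ from $r_i$ for $i>l+1$.
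\item \emph{Test.} Draw a new Gaussian $\Omega'\in\mathbb{R}^{d\times(l+1)}$. The \emph{scores} are the column norms of $|\alpha|d^{-1/2}\Omega'\widetilde R^{-T}$. Stop if none exceeds $g$.
\item \emph{Swap.} Move the column with the highest score to position $l+1$ and restore triangular form. Set $r_{l+1}=R_{l+1,l+1}^2$, add $R_{l+1,i}^2$ to $r_i$ for $i>l+1$, and go to step 2.
\end{enumerate}
\end{algorithm}

We use two properties of this loop. The joint distribution of the scores depends only on $\alpha^2(\widetilde R^T\widetilde R)^{-1}$. Also, until a column is brought to position $l+1$, its $r_i$ changes between visits to step 2 by exactly as much as its squared residual norm.

\subsection{Flip-Flop SRQR Factorization}
Let $V\in\mathbb{R}^{n\times l}$ be an orthonormal basis for the row space of $(R_{11}\;R_{12})\Pi^T$. Flip-Flop SRQR returns the rank-$k$ truncated SVD $U_k\Sigma_kV_k^T$ of $AVV^T$. Theorem 3.1 of \cite{FXG} gives
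\begin{equation}\label{Eqn:FXG}
\|A-U_k\Sigma_kV_k^T\|^4\le\sigma_{k+1}^4(A)+2\|R_{22}\|^4,\qquad
\frac{\|R_{22}\|}{\sigma_{l+1}(A)}\le g_1g_2\sqrt{(l+1)(n-l)},
\end{equation}
and $\sigma_j(A)/\sigma_j(\Sigma_k)=O(g_1g_2\sqrt{ln})$ for $j\le k$. These deterministic inequalities are not in question. The theorem becomes a polynomial guarantee through the further claim, taken from \cite{XGL}, that
\begin{equation}\label{Eqn:claim}
g_1\le\sqrt{(1+\varepsilon)/(1-\varepsilon)},
\end{equation}
where $\varepsilon\in(0,1)$ is controlled by the oversampling size.

\subsection{Gaussian Vectors}
Let $\chi_j,\chi_j'$ be the norms of independent standard Gaussian vectors in $\mathbb{R}^j$. For $j\ge1$ and $0<t<1$, with $C$ an absolute constant,
\begin{gather}
\Prob(\chi_j\le t\sqrt j)\le(\sqrt e\,t)^j,\qquad \Prob(\chi_j\ge\sqrt j/t)\le(\sqrt e\,t)^j,\label{G1}\\
\Prob(|\chi_j^2-j|>j/2)\le2e^{-j/32},\qquad \Prob(\chi_j'\le t\chi_j)\le2t,\label{G2}\\
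\Prob(\chi_j^2\le j)\ge1/2,\qquad \Prob(|\chi_j^2-j|\le t\sqrt j)\le Ct.\label{G3}
\end{gather}
The first three are standard Chernoff bounds. The fourth follows from $\E\exp((\chi_j^2-t^{-2}\chi_j'^2)/4)\le(2t)^j$. The last two hold because the median of $\chi_j^2$ is below its mean, and its density on $[j/2,\infty)$ is $O(j^{-1/2})$.

\section{Lower Bounds for Flip-Flop SRQR}\label{Sec:Lower}
\subsection{Graded Matrices}
All our examples have the form
\[
A=DW,\qquad D=\mbox{Diag}(T^\ell,T^{\ell-1},\dots,T,1,\dots,1),
\]
where $\ell\le l$, the matrix $W$ is fixed, and $T$ is large. The first $\ell$ rows are called \emph{graded}. We identify each row with its coordinate vector, and write $\mathbf e_t$ for row $t$. Zero rows may be appended to make $m$ as large as desired.

Heavy row weights turn orthogonal factorization into Gaussian elimination, as in the method of weighting \cite{VL}. Strong grading is also used in \cite{CS} to obtain lower bounds for random pivoting. What we need in addition is the rule by which the sketch breaks ties. At step $t$, the \emph{reduced form} $\widehat w$ of a vector $w$ is obtained by subtracting the combination of earlier pivot columns of $W$ that annihilates its first $t-1$ entries.

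\begin{lemma}\label{Lem:graded}
The following holds for almost every $\Omega$. Let $t\le\ell+1$. Suppose that the first $t-1$ pivots are the same for all large $T$, and that for each $j<t$ the $j$th pivot had a nonzero reduced entry in row $j$ when it was chosen. Let $w,w'$ be columns of $W$.
\begin{enumerate}
\item[(a)] If $t\le\ell$ and $|\widehat w_t|>|\widehat w'_t|$, then step $t$ prefers $w$ to $w'$ for all large $T$.
\item[(b)] Suppose that step $t\le\ell$ begins a block and $\widehat w_t=\widehat w'_t>0$. Let $z$ be the first nonzero graded component of $\widehat w-\widehat w'$, or all of $\widehat w-\widehat w'$ if there is none. If $\ip{\Omega\mathbf e_t}{\Omega z}>0$, then step $t$ prefers $w$ to $w'$ for all large $T$.
\item[(c)] If $t=\ell+1$, then the component of $Dw$ orthogonal to the pivots tends to $\widehat w$, and the smallest singular value of the matrix of pivot columns tends to infinity.
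\end{enumerate}
\end{lemma}

\begin{proof}
Step $t$ maximizes $\|F_tDw\|$, where $F_t=(I-P')\Omega(I-P)$. Here $P$ is as in \eqref{Eqn:sketch}, and $P'$ projects onto the sketches of the earlier pivots in the current block. The map $F_t$ annihilates all earlier pivots, so $w$ may be replaced by $\widehat w$.

After multiplication by $D$ and normalization, the reduced $j$th pivot tends to $\pm\mathbf e_j$. Any $s$ or fewer columns of $\Omega$ are almost surely independent, and $P'$ has rank less than $s$. Hence $F_t$ tends to the map obtained by using $\mathbf e_1,\dots,\mathbf e_{t-1}$ as pivots, and this limit does not annihilate $\mathbf e_t$. Since $T^{t-\ell-1}D\widehat w\to\widehat w_t\mathbf e_t$, we obtain (a).

In (b) we have $P'=0$ and
\[
\|F_tD\widehat w\|^2-\|F_tD\widehat w'\|^2=\ip{F_tD(\widehat w+\widehat w')}{F_tD(\widehat w-\widehat w')}.
\]
After positive rescaling, the two arguments tend to $\Omega\mathbf e_t$ and $\Omega z$.

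In (c), $D\widehat w=\widehat w$ and the span of the pivots tends to that of the graded rows. The graded part of the pivot columns of $W$ is a fixed nonsingular matrix, whose rows are multiplied by at least $T$.
\end{proof}

Almost sure convergence implies convergence in probability. So one deterministic $T$ makes any finite list of these conclusions hold outside an event of arbitrarily small probability. In particular, $A$ does not depend on $\Omega$.

A \emph{dummy} is a graded row $\mathbf e_t$ together with the column $\mathbf e_t$ of $W$, where no other column has an entry in that row. By Lemma \ref{Lem:graded}(a), it occupies step $t$ and changes no other reduced column.

\subsection{Quality Analysis of the Swap Loop}
\begin{theorem}\label{Thm:swap}
For each integer $q\ge2$ there is $c_q>0$ with the following property. Let $l-k=q-2$, let $b,p,d,g$ be any parameters of Algorithm \ref{Alg:SRQR}, and let $0<\eta<1$. Suppose that
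\[
X\stackrel{def}{=}c_q\,\eta^3\,2^{l/q}\,(b+p)^{-1/4}\ge g.
\]
Then there is a nonsingular matrix $A$ of order $2l+2$ for which, with probability at least $1-\eta$, Flip-Flop SRQR terminates with $g_2\le g$, $g_1\ge X$, and
\[
\|A-U_k\Sigma_kV_k^T\|\ge X\sigma_{k+1}(A),\qquad \sigma_k(\Sigma_k)\le\sigma_k(A)/X.
\]
\end{theorem}

\begin{proof}
Constants in $O(\cdot)$ may depend on $q$. It suffices to obtain probability $1-O(\eta)$ and then rescale $\eta$. For small $c_q$, the hypothesis forces $l\ge4q$.

\medskip\noindent\emph{The matrix.}
Put $J=\lfloor l/q\rfloor-1$ and $\gamma=1-1/l$. An \emph{amplifier} is a Kahan-type block with graded rows $f_1,\dots,f_J$, one ungraded row $v$, and columns
\[
a_1=f_1+v,\qquad a_j=f_j-\gamma\sum_{i<j}f_i\quad(2\le j\le J),\qquad a_{J+1}=-\gamma\sum_{i\le J}f_i.
\]
We call $a_1$ its \emph{seed} and $a_{J+1}$ its \emph{output}. Let
\[
G=\gamma(1+\gamma)^{J-1}\ge2^{l/q-4},\qquad \nu_j=(1+\gamma)^{1-j}\quad(j\le J),\qquad\nu_{J+1}=1/G.
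\]
Then $\sum_j\nu_ja_j=v$, and $\nu_1=1$ is strictly the largest entry of $\nu$. If $M$ denotes this block after multiplication by $D$, then
\begin{equation}\label{Eqn:amp}
M\nu=v,\qquad M^{-1}\to\nu v^T,\qquad(M^TM)^{-1}\to\nu\nu^T\qquad(T\to\infty).
\end{equation}
The distance from the seed to the span of the other columns is the reciprocal of the norm of the first row of $M^{-1}$. It is at most $1$ and tends to $1$.

Next put $H=\eta G$ and $h=\eta^2Hs^{-1/4}/20$. For small $c_q$ we have $h\ge2X$, and so $g/H\le\eta$. Let $Z$ have ungraded rows $y,z,z_1,\dots,z_l$ and columns
\[
Hy\ \ (\emph{trigger}),\qquad \tfrac13Hy+hz\ \ (\emph{target}),\qquad \tfrac23Hy+\delta z_i\ \ (l\ \emph{decoys}).
\]
Let $A$ be the direct sum of $q$ amplifiers, $l-q(J+1)$ dummies, and $Z$, with the $\ell=l-q$ graded rows placed first. We write $o(1)$ for quantities that vanish as $T\to\infty$ and then $\delta\downarrow0$.

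\medskip\noindent\emph{The initial pivots.}
By Lemma \ref{Lem:graded}(a), the first $\ell$ pivots are the dummies and the columns $a_1,\dots,a_J$ of all amplifiers. Each output then has reduced form $Gv$.

Fix an ordered list of fewer than $q$ outputs as the next pivots. As in the proof of Lemma \ref{Lem:graded}, the map used at the following step converges. On the unused rows its limit is $(I-P')\Omega$, where $I-P'$ is a nonzero projector independent of the corresponding columns of $\Omega$. The trigger and the target have norm at most $\eta G$. By \eqref{G2}, a given unused output loses to one of them with probability at most $4\eta+o(1)$. The decoys lose to the trigger with probability $1-o(1)$.

A union bound over the lists shows that, with probability $1-O(\eta)$, the $l$ leading columns are exactly those outside $Z$. Step 2 then selects the trigger unless $h\|\Omega z\|\ge\frac23H\|\Omega y\|$ or an event of probability $o(1)$ occurs. This also has probability $O(\eta)$.

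\medskip\noindent\emph{The first swap.}
Now $|\alpha|=H$. By \eqref{Eqn:amp}, the scores in each amplifier converge in distribution to $\nu_jH\chi_d/\sqrt d$, with one independent $\chi_d$ per amplifier. The trigger has an independent score $\chi_d/\sqrt d$, and the scores of the dummies tend to zero. By \eqref{G1} and \eqref{G2}, with probability $1-O(g/H)-o(1)$ the highest score exceeds $g$ and belongs to a seed.

Call the leading set \emph{trapped} if it consists of the trigger and all columns outside $Z$ except one seed. We have shown that the first swap produces a trapped set with probability $1-O(\eta)$.

\medskip\noindent\emph{The estimates.}
Put $\omega=\|\Omega y\|^2/s-1$. For a trapped set, the squared residual of the target has dropped by $H^2/9$, and that of each decoy by $4H^2/9$. As long as they have not visited position $l+1$, their estimates are therefore
\[
r_{\rm target}=\frac{H^2\omega}9+\frac{2Hh}{3s}\ip{\Omega y}{\Omega z}+\frac{h^2}s\|\Omega z\|^2,\qquad r_{\rm decoy}=\frac{4H^2\omega}9+o(1).
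\]
By \eqref{G3} and Markov's inequality, with probability $1-O(\eta)$,
\[
|\omega|\ge\eta/\sqrt s,\qquad|\ip{\Omega y}{\Omega z}|\le\sqrt s/\eta,\qquad\|\Omega z\|^2\le s/\eta.
\]
On this event the last two terms of $r_{\rm target}$ total at most $(\frac1{30}+\frac1{400})H^2|\omega|$ in absolute value. Also $H^2|\omega|\ge400$, since $h\ge1$. Hence both estimates have the sign of $\omega$, and $|r_{\rm decoy}|>\max(1,|r_{\rm target}|)$. The excluded seed carries its exact squared residual, which lies in $(0,1]$. The test matrices are independent of $\Omega$, and we consider the two signs separately.

If $\omega<0$, then step 2 always selects the excluded seed, so $|\alpha|\to1$. The scores behave as in the first test, divided by $H$. By \eqref{G3}, each test stops the loop with probability at least $2^{-q-1}-o(1)$. By \eqref{G2}, its highest score belongs to a column other than a seed with probability at most $2/H+o(1)$. Swapping out a seed leaves the leading set trapped. So the loop ends at a trapped set with probability $1-O(1/H)-o(1)$.

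If $\omega>0$, then step 2 selects an unvisited decoy as long as one remains, so $|\alpha|=\delta$. Its score is $\chi_d/\sqrt d+o(1)$. The trigger also has a nonvanishing score. Indeed, the inverse of the triangular block formed by these two columns satisfies
\[
\delta\begin{pmatrix}H&\frac23H\\0&\delta\end{pmatrix}^{-1}\longrightarrow\begin{pmatrix}0&-\frac23\\0&1\end{pmatrix},
\]
so in the limit the score of the trigger is $2/3$ of that of the decoy. All other scores are $o(1)$. Each test therefore stops the loop with probability at least $1/2-o(1)$, and changes the leading set with probability $o(1)$. The loop ends at a trapped set before the decoys run out, with probability at least $1-2^{-l}-o(1)=1-O(\eta)$.

In both cases, at termination $g_2=1+o(1)$ and $g_1\ge h/|\alpha|\ge X$.

\medskip\noindent\emph{The flip.}
The range of $V$ is that of $A^TA_S$, where $A_S$ holds the leading columns, so it splits along the diagonal blocks of $A$. For a trapped set, its part in the block $Z$ has dimension one. Therefore
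\[
\|A-U_k\Sigma_kV_k^T\|\ge\|A(I-VV^T)\|\ge\sigma_2(Z)\ge\sigma_2\begin{pmatrix}H&H/3\\0&h\end{pmatrix}\ge\frac h2.
\]
The range of $V$ also contains the vectors $\nu$ of the $q-1=l-k+1$ complete amplifiers. On their span $\|Ax\|\le\|x\|$, so $\sigma_k(\Sigma_k)=\sigma_k(AV)\le1$.

On the other hand, $\ell=k-2$ singular values of $A$ tend to infinity and $Z$ supplies two more of size at least $h/2$. Thus $\sigma_k(A)\ge h/2$. Deleting the $k$ rows consisting of $y$, $z$ and the graded rows leaves a matrix of norm $1$, so $\sigma_{k+1}(A)\le1$. Since $h/2\ge X$, the proof is complete.
\end{proof}

On this matrix, \eqref{Eqn:FXG} and \eqref{Eqn:claim} with $\varepsilon=1/2$ would give a loss of $O(gl)$. Further unpivoted flips do not help, since they preserve the dimension allotted to each diagonal block.

\subsection{Quality Analysis of the Updated Sketch}
A natural response to Theorem \ref{Thm:swap} is to recompute \eqref{Eqn:sketch} after every swap, with the same $\Omega$. We now show that \eqref{Eqn:claim} still fails.

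Each tie in Lemma \ref{Lem:graded}(b) is decided by the sign of an inner product of two sketches. A product of three such signs is correlated with the inner product at the two ends of the chain, and this is enough to run a stochastic subgradient method for $\|\Omega r\|$. We use geometrically decreasing steps, as in Goffin \cite{Goffin}. The following lemma is proved in the appendix.

\begin{lemma}\label{Lem:descent}
Let $1\le K<l$, $B=32s(s+\log l)$, $\rho=1/(16sB)$ and $\delta_i=(1+\rho)^{-i}$. Let $w_i,\xi_i,\zeta_i$ be independent standard Gaussian vectors in $\mathbb{R}^s$. Put $x_0=w_0$ and
\[
x_i=\pm\Big(x_{i-1}-\delta_i\sgn\big(\ip{x_{i-1}}{\zeta_i}\ip{\zeta_i}{\xi_i}\ip{\xi_i}{w_i}\big)\,w_i\Big),
\]
where the outer sign may depend on the vectors with index at most $i$. With probability at least $1-1/(4l)$, we have $\|x_i\|\le3B\delta_i$ for all $0\le i\le K$.
\end{lemma}

\begin{theorem}\label{Thm:blind}
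Let $l\ge2$, let $b,p,d,g$ be any parameters of Algorithm \ref{Alg:SRQR}, and suppose that
\[
X\stackrel{def}{=}l^{-4}\exp\left(\frac{10^{-5}\,l}{b\,s^2(s+\log l)}\right)>1.
\]
There is a matrix $A$ with at most $2l$ rows and columns for which, with probability at least $1-1/l$, SRQR keeps the $l$ pivots of RQRCP and its first choice of column $l+1$, and terminates with
\[
g_2=1,\qquad g_1\ge X,\qquad\|R_{22}\|\ge X\sigma_{l+1}(A)>0.
\]
The same holds if the scores are computed exactly, or if the $r_i$ are recomputed from \eqref{Eqn:sketch} at every visit to step 2.
\end{theorem}

\begin{proof}
The hypothesis implies $l/b>10^5$ and $s\le l$. Put $K=\lfloor l/(9b)\rfloor$ and $J=7K$, and take $B,\rho,\delta_i$ from Lemma \ref{Lem:descent}.

\medskip\noindent\emph{The matrix.}
There are $\ell=l$ graded rows. Among those whose steps begin a block, name the first $9K$, in order,
\[
e_1,u_1,\ e_2,u_2,\ \dots,\ e_K,u_K,\ f_1,\dots,f_J.
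\]
All other graded rows are dummies. The ungraded rows are $v_0,\dots,v_K,v_*$, and we write $e_0=v_0$. Put
\[
\gamma=4^{-K-1},\qquad G=\gamma(3/2)^J\ge4^{K-1},\qquad\beta=12Bl\,G\delta_K.
\]
Besides the dummies, $W$ has the following columns, with all choices of signs:
\begin{align}
&4^{-i}(e_i\pm u_i\pm\delta_iv_i)&&(1\le i\le K),\label{Col:e}\\
&3\cdot4^{-i}(u_i\pm e_{i-1})&&(1\le i\le K),\label{Col:u}\\
&\gamma\Big(2f_j-e_K-\sum_{i<j}f_i\Big)&&(1\le j\le J),\label{Col:f}
\end{align}
a \emph{target} $\gamma(e_K+\sum_{j\le J}f_j)$, and a \emph{decoy} $\beta v_*$. This makes $l+4K+2\le2l$ columns.

\medskip\noindent\emph{The pivots.}
Write $\xi_i=\Omega e_i$, $\zeta_i=\Omega u_i$ and $w_i=\Omega v_i$. We show by induction that, once row $u_i$ is eliminated, $e_i$ has an ungraded reduced form $y_i$, and all rejected columns \eqref{Col:e}, \eqref{Col:u} with index at most $i$ have ungraded reduced forms. We start from $y_0=v_0$ and write $x_i=\Omega y_i$.

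In row $e_i$, the four columns \eqref{Col:e} have entry $4^{-i}$. Every other reduced entry is at most $\frac34\,4^{-i}$ in modulus. By Lemma \ref{Lem:graded}(a) and (b), the pivot is
\[
4^{-i}(e_i+\theta u_i+\theta'\delta_iv_i),\qquad\theta=\sgn\ip{\xi_i}{\zeta_i},\quad\theta'=\sgn\ip{\xi_i}{w_i}.
\]
In row $u_i$, the two columns \eqref{Col:u} have entry $3\cdot4^{-i}$. Every other reduced entry is at most $2\cdot4^{-i}$ in modulus. So the reduced pivot is
\[
3\cdot4^{-i}(u_i+\theta''y_{i-1}),\qquad\theta''=\sgn\ip{\zeta_i}{x_{i-1}}.
\]
Modulo the pivots, $u_i$ equals $-\theta''y_{i-1}$ and $e_i$ equals $-\theta u_i-\theta'\delta_iv_i$. Hence
\begin{equation}\label{Eqn:rec}
y_i=\theta\theta''\big(y_{i-1}-\theta\theta'\theta''\delta_iv_i\big).
\end{equation}
The rejected columns with index $i$ reduce to vectors of the form
\begin{equation}\label{Eqn:losers}
4^{-i}(y_i\pm y_{i-1}\pm\delta_iv_i)\qquad\mbox{and}\qquad\pm6\cdot4^{-i}y_{i-1}.
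\end{equation}
This completes the induction.

In row $f_j$, the $j$th column \eqref{Col:f} wins by Lemma \ref{Lem:graded}(a). Modulo this pivot, $e_K+\sum_{i\le j}f_i$ equals $\frac32(e_K+\sum_{i<j}f_i)$. After $l$ steps the target therefore has reduced form $Gy_K$. Since the $v_i$ are orthonormal, $\|y_K\|>1$.

\medskip\noindent\emph{The next column.}
Applying $\Omega$ to \eqref{Eqn:rec} gives the recursion of Lemma \ref{Lem:descent}. Also $\Prob(\|\Omega v_*\|\le1/(4l))\le1/(4l)$. So with probability at least $1-1/(2l)$,
\[
\|x_i\|\le3B\delta_i\quad(0\le i\le K)\qquad\mbox{and}\qquad\|\Omega v_*\|>1/(4l).
\]
On this event, the limiting sketch of the target has norm at most $3BG\delta_K$. Because $\delta_iv_i=\pm y_i\pm y_{i-1}$, the sketches of the vectors \eqref{Eqn:losers} have norm at most $6B\le3BG\delta_K$. The sketch of the decoy has norm greater than $\beta/(4l)=3BG\delta_K$. For large $T$, step 2 thus selects the decoy. By Lemma \ref{Lem:graded}(c), $|\alpha|=\beta$ and $\|R_{22}\|_{1,2}\ge G$.

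The decoy is orthogonal to every other column, and $\|R_{11}^{-1}\|\to0$. So $g_2=1$ for large $T$, and an exact test stops at once. A randomized test stops with probability at least $1/2-o(1)$, and its highest score is that of the decoy with probability $1-o(1)$. In the latter case step 4 moves nothing and sets $r_{l+1}=\beta^2$, which is still the largest estimate. Hence the loop ends without changing any of the first $l+1$ columns, with probability $1-o(1)$. Recomputing the $r_i$ from \eqref{Eqn:sketch} also selects the decoy each time.

\medskip\noindent\emph{The ratio.}
Deleting the $l$ graded rows of $A$ leaves the direct sum of $\beta$ and a matrix of Frobenius norm less than $2$. Thus $\sigma_{l+1}(A)\le\beta$, and $\sigma_{l+1}(A)>0$ because $\widetilde R$ is nonsingular. Both $g_1$ and $\|R_{22}\|/\sigma_{l+1}(A)$ are at least
\[
\frac G\beta=\frac{(1+\rho)^K}{12Bl}\ge l^{-4}e^{\rho K/2}\ge X,
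\]
where we used $12Bl\le768\,l^3$ and $K\ge l/(18b)$.
\end{proof}

If $b$ divides $l$, then the column first chosen in step 2 is also pivot $l+1$ of RQRCP. For polylogarithmic $s$, that pivot is thus smaller than the greedy one by a factor $\exp(l^{1-o(1)})$. A union bound over the $nl$ residual columns met during a run cannot exclude this, because those columns depend on $\Omega$. We make no claim that the error after the flip is large for this second example.

Theorem \ref{Thm:blind} is informative for $s$ up to about $(l/b)^{1/3}$. Making a small column look large is cheaper than hiding a large one, and works up to $(l/b)^{1/2}$. The threshold parallels the quadratic attack size in \cite{ACS}.

\begin{theorem}\label{Thm:sqrt}
There is an absolute constant $c>0$ such that, for all $l,b,p$, some matrix with at most $2l$ columns has
\[
g_1\ge\frac{c\sqrt{l/b}}{b+p}
\]
at the first test of Algorithm \ref{Alg:SRQR}, with probability at least $0.9$.
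\end{theorem}

\begin{proof}
Since $g_1\ge1$ always, we may assume that the bound exceeds $1$. For small $c$, the number $K=\lfloor l/(9b)\rfloor$ is then at least a large multiple of $s^2$. In the preceding construction, turn the rows $u_i$ into dummies, set $\beta=GK/(8s)$, and replace \eqref{Col:e} and \eqref{Col:u} by
\[
4^{-i}(e_i\pm e_{i-1}\pm v_i)\qquad(1\le i\le K).
\]
Lemma \ref{Lem:graded} now gives $y_i=-\theta y_{i-1}-\theta'v_i$, with $\theta=\sgn\ip{\xi_i}{x_{i-1}}$ and $\theta'=\sgn\ip{\xi_i}{w_i}$. Consequently $\|y_i\|=\sqrt{i+1}$ and
\[
\|x_i\|\ge\|x_{i-1}\|+\theta\theta'\ip{x_{i-1}}{w_i}/\|x_{i-1}\|.
\]
Given the past, the last term has second moment $1$. By \eqref{Eqn:means} below, its mean is a constant that is at least $2/(\pi\sqrt s)$. Chebyshev's inequality gives $\|x_K\|>K/(2\sqrt s)$ outside an event of probability $54s/K$. Also $\|\Omega v_*\|\le4\sqrt s$ with probability at least $15/16$.

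When both hold, the target $Gy_K$ has a larger sketch than the decoy, so step 2 does not select the decoy. Every other limiting residual has norm at most $G\sqrt{K+1}$. For large $T$ we obtain
\[
g_1\ge(1-o(1))\frac{\beta}{G\sqrt{K+1}}\ge\frac{\sqrt K}{12s}.\qedhere
\]
\end{proof}

Since $b\le s$, a constant bound on the pivot quality of RQRCP requires $s=\Omega(l^{1/3})$ whatever the block size.

\section{Upper Bounds and Complexity Analysis}\label{Sec:Upper}
Standard union bounds show how far these failures can go and how to remove them.

\begin{theorem}\label{Thm:upper}
Let $A$ have rank greater than $l$, and let $0<\Delta<1$.
\begin{enumerate}
\item[(a)] With probability at least $1-\Delta$, for every choice of $l$ leading columns, selecting column $l+1$ by the largest column norm of $\Omega(I-P)A$, where $P$ projects onto the leading columns, gives
\[
g_1\le e\left(\frac{2n}\Delta\binom nl\right)^{2/s}.
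\]
\item[(b)] Let $g\ge2$ and $d_j=\lceil32\log(8nj^2/\Delta)\rceil$. At the $j$th visit to step 2 of Algorithm \ref{Alg:SRQR}, recompute all $r_i$ from a new Gaussian sketch of the residuals with $d_j$ rows, and use $d=d_j$ in the test. Then, with probability at least $1-\Delta$, the algorithm terminates with $g_1\le\sqrt3$ and $g_2\le\sqrt2\,g$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), there are at most $N=n\binom nl$ possible residual vectors, and this list does not depend on $\Omega$. Choose $t$ with $2N(\sqrt e\,t)^s=\Delta$. By \eqref{G1}, with probability at least $1-\Delta$, the matrix $\Omega/\sqrt s$ changes each of their norms by a factor in $[t,1/t]$. Then $g_1\le t^{-2}$.

For (b), pass $j$ estimates $n+1$ norms, each with a Gaussian matrix drawn after the vector is determined. By \eqref{G2}, all squared norms in all passes have relative error at most $1/2$, outside an event of probability $\sum_j4ne^{-d_j/32}\le\Delta$. This gives the bounds on $g_1$ and $g_2$ at termination. Swapping out column $i$ multiplies $|\det R_{11}|$ by $|\alpha|\,\|\widetilde R^{-T}\mathbf e_i\|\ge g\sqrt{2/3}>1$. Hence no leading set recurs, and the loop ends.
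\end{proof}

For $n\le2l$ and $\Delta=1/l$, part (a) gives $\log g_1=O(1+l/s)$. So for polylogarithmic $s$, the exponent in Theorem \ref{Thm:blind} is optimal up to a polylogarithmic factor.

Part (b) and \eqref{Eqn:FXG} recover the polynomial bounds of \cite{FXG} for any $b$ and $p$. The trailing matrix is still not needed. One applies $I-P$ to the new Gaussian matrix in $O(d_jml)$ flops and multiplies the result by $A$ in $2d_jmn$ flops. If the first test succeeds, this adds $O(mn\log(n/\Delta))$ to the cost $4mnl+2(b+p)mn$ given in \cite{FXG}.

\section{Conclusions}
We constructed matrices on which Flip-Flop SRQR, as specified and with $l-k$ fixed, loses an exponential factor for every polynomial oversampling size. We also showed that the pivots of RQRCP can conceal a large column from a polylogarithmic sketch, and that constant pivot quality needs $\Omega(\sqrt{l/b})$ rows. New randomness in the swap test restores the SRQR guarantee at small cost. Our examples are worst cases with very wide dynamic range, and they do not conflict with the good behavior observed on practical data. For $b=1$ and $n\le2l$, the sketch size needed for constant pivot quality lies between the orders $\sqrt l$ and $l$. Determining it remains open.

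\section{Appendix}
\subsection{Proof of Lemma \ref{Lem:descent}}
Write $\bar x=x/\|x\|$. For a standard Gaussian $w\in\mathbb{R}^s$ and a fixed $x\ne0$, rotational symmetry gives
\begin{equation}\label{Eqn:means}
\E\big[\sgn\ip xw\,w\big]=\sqrt{2/\pi}\;\bar x,\qquad\E\big[\sgn\ip xw\,\bar w\big]=\mu\bar x,\qquad\mu=\frac{\sqrt{2/\pi}}{\E\chi_s}\ge\sqrt{\frac2{\pi s}}.
\end{equation}
Condition on the vectors with index less than $i$. Almost surely $x_{i-1}\ne0$, and we put
\[
Z=\sgn\big(\ip{x_{i-1}}{\zeta_i}\ip{\zeta_i}{\xi_i}\ip{\xi_i}{w_i}\big)\ip{\bar x_{i-1}}{w_i}.
\]
Averaging over $w_i$, $\xi_i$ and $\zeta_i$ in turn gives $\E Z=\sqrt{2/\pi}\,\mu^2\ge1/(2s)$. Moreover, $|Z|$ is the modulus of a standard Gaussian, so
\[
\E[Z^2e^{|Z|/8}]\le\E[Z^2e^{(1+Z^2)/16}]=e^{1/16}(8/7)^{3/2}<2.
\]
By Taylor's formula,
\begin{equation}\label{Eqn:mgf}
\E e^{-tZ}\le1-\frac t{2s}+t^2\le e^{-3t/(8s)}\qquad\Big(0\le t\le\frac1{8s}\Big).
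\end{equation}

Let $Y_i=\|x_i\|/\delta_i$ and $S=(1+\rho)Y_{i-1}$, so that $Y_i^2=S^2-2SZ+\|w_i\|^2$. With $M=\max(S,B)$ and $\kappa=S/M\in[0,1]$,
\[
Y_i\le\frac{M^2+Y_i^2}{2M}\le M-\kappa Z+\frac{\|w_i\|^2}{2B}.
\]
Take $\lambda=1/(16s)$. Since $B\ge32s^2$,
\[
\E e^{\lambda\|w_i\|^2/B}=(1-2\lambda/B)^{-s/2}\le e^{2\lambda s/B}\le e^{\lambda/(16s)}.
\]
The Cauchy--Schwarz inequality and \eqref{Eqn:mgf} with $t=2\lambda\kappa$ now bound the conditional expectation:
\begin{equation}\label{Eqn:step}
\E e^{\lambda Y_i}\le\exp\left(\lambda\Big(M-\frac{3\kappa}{8s}+\frac1{32s}\Big)\right).
\end{equation}

Suppose that $Y_{i-1}\le3B$. If $S\ge B$, then $\kappa=1$ and $M=S\le Y_{i-1}+3/(16s)$, so \eqref{Eqn:step} is at most $e^{\lambda Y_{i-1}}$. If $S<B$, then it is at most $2e^{\lambda B}$. The same computation with $S=0$ gives $\E e^{\lambda Y_0}\le2e^{\lambda B}$. By induction,
\[
\E\big[e^{\lambda Y_i}\,\mathbf 1\{Y_j\le3B\mbox{ for all }j<i\}\big]\le2(i+1)e^{\lambda B}.
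\]
We apply Markov's inequality and sum over the first index at which $Y_i>3B$. The probability that such an index $i\le K$ exists is at most
\[
2(K+1)^2e^{-2\lambda B}\le2l^2e^{-4s}l^{-4}\le\frac1{4l}.
\]
This proves the lemma. \qed

\begin{thebibliography}{99}
\bibitem{ACS} S. Ahmadian, E. Cohen, and U. Stemmer, \emph{The cost of compression: Tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation}, arXiv:2507.16345, 2025.
\bibitem{CS} M. J. Colbrook and G. Stepaniants, \emph{Numerical linear algebra, explained: Twenty problem resolutions}, arXiv:2611.40370, 2026.
\bibitem{DGTY} A. Damle, S. Glas, A. Townsend, and A. Yu, \emph{How to reveal the rank of a matrix?}, arXiv:2405.04330, 2024.
\bibitem{DB} Z. Drma\v{c} and Z. Bujanovi\'c, \emph{On the failure of rank-revealing QR factorization software: A case study}, ACM Trans. Math. Software, 35 (2008).
\bibitem{DG} J. A. Duersch and M. Gu, \emph{Randomized QR with column pivoting}, SIAM J. Sci. Comput., 39 (2017), pp. C263--C291.
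\bibitem{FXG} Y. Feng, J. Xiao, and M. Gu, \emph{Low-rank matrix approximations with Flip-Flop spectrum-revealing QR factorization}, arXiv:1803.01982, 2018.
\bibitem{Goffin} J.-L. Goffin, \emph{On convergence rates of subgradient optimization methods}, Math. Programming, 13 (1977), pp. 329--347.
\bibitem{GX} L. Grigori and Z. Xue, \emph{Randomized strong rank-revealing QR for column subset selection and low-rank matrix approximation}, arXiv:2503.18496, 2025.
\bibitem{GE} M. Gu and S. C. Eisenstat, \emph{Efficient algorithms for computing a strong rank-revealing QR factorization}, SIAM J. Sci. Comput., 17 (1996), pp. 848--869.
\bibitem{HW} M. Hardt and D. P. Woodruff, \emph{How robust are linear sketches to adaptive inputs?}, in Proc. 45th ACM Symposium on Theory of Computing, 2013, pp. 121--130.
\bibitem{Kahan} W. Kahan, \emph{Numerical linear algebra}, Canad. Math. Bull., 9 (1966), pp. 757--801.
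\bibitem{MQHG} P.-G. Martinsson, G. Quintana-Ort\'{\i}, N. Heavner, and R. van de Geijn, \emph{Householder QR factorization with randomization for column pivoting (HQRRP)}, SIAM J. Sci. Comput., 39 (2017), pp. C96--C115.
\bibitem{BQRRP} M. Melnichenko, R. Murray, W. Killian, J. Demmel, M. W. Mahoney, P. Luszczek, and M. Gates, \emph{Anatomy of high-performance column-pivoted QR decomposition}, arXiv:2507.00976, 2025.
\bibitem{Stewart} G. W. Stewart, \emph{The QLP approximation to the singular value decomposition}, SIAM J. Sci. Comput., 20 (1999), pp. 1336--1348.
\bibitem{VL} C. Van Loan, \emph{On the method of weighting for equality-constrained least-squares problems}, SIAM J. Numer. Anal., 22 (1985), pp. 851--864.
\bibitem{XGL} J. Xiao, M. Gu, and J. Langou, \emph{Fast parallel randomized QR with column pivoting algorithms for reliable low-rank matrix approximations}, in Proc. 24th IEEE International Conference on High Performance Computing, 2017; arXiv:1804.05138.
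\end{thebibliography}
\end{document}
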